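# RANDOM PRODUCTS OF PROXIMITY MAPS: THE WORST-CASE RATE OF THE LAST ITERATE

Claude

*Autonomous unpublished manuscript*

We determine, up to an absolute constant, the worst-case infeasibility of the point reached after $n$ random projections onto convex sets. Let $K,K_1,K_2,\dots$ be independent, identically distributed, nonempty closed convex sets in a separable real Hilbert space. Let $P,P_1,P_2,\dots$ be their proximity (nearest point) maps. Fix $x_0$ and put
$$x_n=P_n\cdots P_1x_0,\qquad \sigma(y)^2=\mathbb E\,d(y,K)^2,\qquad \rho_n^2=\mathbb E\,d(x_n,K)^2 .$$
Random maps are assumed jointly measurable, and $\sigma$ is assumed finite. We prove that, whether or not the sets intersect,
$$\rho_n\le(2+\log_2n)\Big(\frac{\|x_0-z\|}{\sqrt n}+2\sigma(z)\Big)\qquad\text{for every } z.$$
The main result is that the logarithm cannot be reduced. Among systems having a common point within distance $1$ of $x_0$, the supremum of $\rho_n^2$ has the exact order $(\log n)^2/n$. The extremal examples consist of polytopes, whose number and dimension depend on $n$. For affine subspaces with a common point, by contrast, $\rho_n^2=O(1/n)$. Applications are made to stochastic gradient descent and to linear inequalities.

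Cheney and Goldstein [1] treated two sets, for which the step lengths decrease once the iterate lies in one of them. This monotonicity is lost for larger families. For intersecting sets the *average* of $\rho_0^2,\dots,\rho_n^2$ is still $O(1/n)$, and the difficulty lies in the last term. The best general bounds on $\rho_n^2$ known to us are $O(n^{-1/4})$ in [2] and $O(n^{-1/2})$ in [3], with $O(n^{-3/4})$ for linear equations in [4]. (For cyclic order see [5], [6].) A logarithmic loss at the last iterate is familiar for nonsmooth subgradient methods [7], [8], whose steps need not be nonexpansive.

**Theorem 1.** *Let $Q,Q_1,Q_2,\dots$ be independent, identically distributed maps of Hilbert space into itself. Suppose that for some $\nu>0$, some measurable function $\psi$ with values in $[0,\infty)$, and all $x,y$,*

(i) $\mathbb E\|Qx-Qy\|^2\le\|x-y\|^2-\nu\,\mathbb E\|(x-Qx)-(y-Qy)\|^2$,

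(ii) $\mathbb E\|Qx-y\|^2\le\|x-y\|^2+\psi(y)$.

*Put $x_t=Q_t\cdots Q_1x_0$ and $\rho_t^2=\mathbb E\|x_{t+1}-x_t\|^2$, and let $n\ge1$. If the means of $\rho_t^2$ and of $\mathbb E\psi(x_t)/\nu$ over $0\le t\le n$ are at most $B^2$, then $\rho_n\le(2+\log_2n)B$.*

**Proof.** Fix $s\ge0$ and $h\ge1$. We compare the sequence with a copy that skips $h$ maps. Let $y_s=x_s$ and $y_{t+1}=Q_{t+h+1}y_t$. Then $(y_t)_{t\ge s}$ has the law of $(x_t)_{t\ge s}$, and $y_t$ and $x_{t+h}$ are moved by the same map. Sum (i), use the triangle inequality in $L^2$, and then apply (ii) $h$ times. This gives
$$\nu\sum_{t\ge s}(\rho_{t+h}-\rho_t)^2\le\mathbb E\|x_{s+h}-x_s\|^2\le h\,\mathbb E\psi(x_s).$$

Choose $p$ with $(n+1)/4<2^p\le(n+1)/2$. Some $s\le n+1-2^p$ has $\mathbb E\psi(x_s)\le2\nu B^2$. Let $m_h$ be the mean of $\rho_t$ over $n-h<t\le n$. For $2h\le2^p$,
$$m_h-m_{2h}=\frac1{2h}\sum_{n-2h<t\le n-h}(\rho_{t+h}-\rho_t)\le B$$
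by the Cauchy–Schwarz inequality. Since $m_{2^p}\le2B$, we obtain $\rho_n=m_1\le(2+p)B$. ∎

**Corollary.** *Let $f$ be a random convex function with $1$-Lipschitz gradient. Suppose $\min f=f(z)=0$ almost surely for a fixed $z$. Let $Q=I-\eta\nabla f$ with $0<\eta<2$, and put $\bar f=\mathbb Ef$ and $R=\|x_0-z\|$. Then for $n\ge2$,*
$$\rho_n^2\le C_\eta R^2\frac{(\log n)^2}{n},\qquad \mathbb E\bar f(x_n)\le C_\eta R^2\frac{(\log n)^3}{n}.$$

(The bound in [3] for the second quantity has order $n^{-1+\eta/2}$.)

**Proof.** With $g=\nabla f(x)$ and $g'=\nabla f(y)$, one has [9, Theorem 2.1.5]
$$\langle g,x-y\rangle\ge f(x)-f(y)+\tfrac12\|g-g'\|^2 .$$
This gives (i) with $\nu=(2-\eta)/\eta$. It also gives $\|g\|^2\le2f(x)$ and $\langle g,x-z\rangle\ge\max(f(x),\|g\|^2)$. Consequently
$$\|Qx-y\|^2-\|x-y\|^2\le\eta\big[2f(y)-(2-\eta)\|g\|^2+2\langle g,g'\rangle\big]\le C_\eta f(y),$$
$$\|Qx-z\|^2\le\|x-z\|^2-\eta(2-\eta)f(x).$$
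Thus $e_t=\mathbb E\bar f(x_t)$ satisfies $\sum e_t\le C_\eta R^2$ and $\rho_t^2\le2\eta^2e_t$. Theorem 1 yields the first bound.

For the second we use the averaging of [7]. Let $\delta=\max_{n/2\le t\le n}\rho_t^2/(2\eta)$, and let $E_j$ be the mean of $e_{n-j},\dots,e_n$, where $j\le n/2$. With $s=n-j$, sum the inequalities
$$\mathbb E\|x_{t+1}-x_s\|^2\le\mathbb E\|x_t-x_s\|^2-2\eta(e_t-e_s)+\rho_t^2\qquad(s\le t\le n).$$
The result is $e_{n-j}\ge E_j-\delta$, whence $E_{j-1}\le E_j+\delta/j$. Therefore $e_n\le E_{\lfloor n/2\rfloor}+\delta(1+\log n)$. ∎

**Theorem 2.** *For random proximity maps, every point $z$ and every $n\ge1$,*
$$\rho_n\le(2+\log_2n)\big(\|x_0-z\|/\sqrt n+2\sigma(z)\big).$$

**Proof.** The point $Px\in K$ is characterized by
$$\langle x-Px,\;Px-y\rangle\ge0\qquad\text{for all }y\in K;\tag{1}$$
see [1]. Adding two instances of (1) gives (i) with $\nu=1$. For arbitrary $y$, (1) gives $\langle x-Px,Px-y\rangle\ge-d(x,K)d(y,K)$, and so
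$$\|Px-y\|^2\le\|x-y\|^2+d(y,K)^2-\big(d(x,K)-d(y,K)\big)^2 .$$
This proves (ii) with $\psi=\sigma^2$, and $\mathbb E\psi(x_t)=\rho_t^2$. Taking $y=z$ and summing,
$$\sum_{t=0}^n(\rho_t-\sigma(z))^2\le\|x_0-z\|^2+(n+1)\sigma(z)^2 .$$
Hence Theorem 1 applies with $B=\|x_0-z\|/\sqrt n+2\sigma(z)$. ∎

**Theorem 3.** *If $K$ is almost surely a closed affine subspace through a fixed point $z$, then $\rho_n^2\le C\|x_0-z\|^2/n$ for $n\ge1$, where $C$ is absolute.*

**Proof.** We use the characterization of Ritt operators [10], [11], which was applied to cyclic projections in [5]. For a linear contraction $U$ of a complex Banach space, the quantities
$$\sup_n n\|U^{n+1}-U^n\|\qquad\text{and}\qquad\sup_{|\zeta|>1}|\zeta-1|\,\|(\zeta-U)^{-1}\|$$
are finite together. By forming direct sums, one sees that each is bounded in terms of the other.

Take $z=0$, complexify, and put $\bar P=\mathbb EP$, so that $0\le\bar P\le I$. On trace class operators define
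$$UX=\mathbb E\,PXP,\qquad U_0X=\bar PX\bar P,\qquad U_1X=\mathbb E\,(P-\bar P)X(P-\bar P).$$
Then $U=U_0+U_1$, and $\|U_0^{n+1}-U_0^n\|\le2\|\bar P^{n+1}-\bar P^n\|\le2/n$. By the spectral theorem,
$$\sum_{k\ge0}\mathbb E\|(P-\bar P)\bar P^kx\|^2=\sum_{k\ge0}\langle(\bar P-\bar P^2)\bar P^{2k}x,x\rangle\le\tfrac12\|x\|^2 .$$
By the Cauchy–Schwarz inequality, $\sum_k\|U_1U_0^kX\|_1\le\frac12\|X\|_1$ for $X$ of rank one, and hence for all $X$. For $|\zeta|>1$ it follows that $\|U_1(\zeta-U_0)^{-1}\|\le\frac12$. Thus
$$\|(\zeta-U)^{-1}\|\le2\|(\zeta-U_0)^{-1}\|\le C/|\zeta-1|.$$
Finally,
$$\rho_n^2=\mathbb E\|x_n\|^2-\mathbb E\|x_{n+1}\|^2=\operatorname{tr}\,(U^n-U^{n+1})(x_0\otimes x_0)\le C\|x_0\|^2/n.\qquad∎$$

**Prescribed trajectories.** To show that Theorem 2 is sharp, we prescribe the iterate for every sequence of distinct indices and define the sets as convex hulls. (Hundal [12] built a set from a prescribed path in a similar spirit.) The task is then to verify (1) for every pair of histories.

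From now on $n$ is sufficiently large, and
$$J=\lfloor\tfrac1{20}\log_2n\rfloor,\qquad\lambda=2^J,\qquad\text{so that }\lambda^{20}\le n<(2\lambda)^{20}.$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *word* is a sequence $w=(i_1,\dots,i_t)$ of distinct letters from $\{1,\dots,n^2\}$, with $0\le t\le n$. Extend it to the left by the dummy letters $i_r=r$ for $r\le0$. The letter $i_{t-s}$ has *age* $s$. Deleting the last letter of a nonempty word $w$ gives $w^-$.

A *scheme* is an assignment
$$X_w=\sum_{s\ge0}e_{i_{t-s}}\otimes\xi_t(s)\in\ell^2(\mathbb Z)\otimes V,$$
where $(e_i)$ is the standard basis, $V$ is a Hilbert space, and each $\xi_t:\{0,1,\dots\}\to V$ has finite support. We set $\xi_t(-1)=0$.

Throughout, $w$ and $w'$ are words of lengths $t,t'\ge1$ **with the same last letter**, and $\tau=|t-t'|$. The *gain* of a scheme is
$$\Gamma=\langle X_{w^-}-X_w,\;X_w-X_{w'}\rangle .$$
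We seek a scheme with $\Gamma\ge0$ whose last step is large. Gains add under orthogonal sums, and multiplying a scheme by $\sqrt q$ multiplies its gain by $q$.

Call a quantity *negligible* if its modulus is at most $CJ^C\lambda^{-21}\tau$. Write $\succeq$ for an inequality that holds up to a negligible term.

Put $\nabla f(s)=f(s)-f(s+1)$. For $s,s'\ge1$, let $N(s,s')$ be $\min(s,s')$ minus the number of letters that have age in $[1,s]$ in $w$ and age in $[1,s']$ in $w'$. Clearly $N(s,s')\ge0$. The first lemma is the summation by parts underlying the rearrangement inequality (compare [13]).

**Lemma 1.** *For finitely supported $f,f'$,*
$$\Big\langle\sum_se_{i_{t-s}}\otimes f(s),\sum_se_{i'_{t'-s}}\otimes f'(s)\Big\rangle=\sum_{s\ge0}\langle f(s),f'(s)\rangle-\sum_{s,s'\ge1}N(s,s')\langle\nabla f(s),\nabla f'(s')\rangle .$$
*In particular, with $D(s)=\xi_{t-1}(s-1)-\xi_t(s)$,*
$$\Gamma=\sum_{s\ge0}\langle D(s),\xi_t(s)-\xi_{t'}(s)\rangle+\sum_{s,s'\ge1}N(s,s')\langle\nabla D(s),\nabla\xi_{t'}(s')\rangle .\tag{2}$$

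**Proof.** The letters of age $0$ agree and occur at no other age. On positive ages, $f=\sum_{s\ge1}\nabla f(s)1_{[1,s]}$, and likewise for $f'$. For two such indicators the identity is the definition of $N$. ∎

In what follows $h,H$ are powers of $2$ with $2\le2h\le H$. Put $\phi_k(s)=(1-s/k)_+^2$ for $s\ge0$, and $\phi_k(s)=0$ for $s<0$. Define
$$p_j(s)=h^{-j}1_{s\le h}+H^{-j}1_{s\le H},\qquad N_{h,H}=\sum_{s,s'\ge1}p_2(s)p_1(s')N(s,s'),\qquad N_k=N_{k/2,k}.$$

The plan is as follows. Lemma 2 supplies positive multiples of $N_{h,H}$. Lemma 3 makes the steps grow, at a cost in gain. Lemma 4 supplies gain at chosen times, at the cost of a multiple of $N_{h,H}$. Lemma 5 balances these over $J$ time scales.

**Lemma 2.** *Let $\Phi$ be the positive multiple of $\phi_{2h}+\phi_{2H}$ for which $\sum_{s\ge0}(\Phi(s)-\Phi(s-1))^2=1$. The scalar scheme $\xi_t=\Phi$ has $\Gamma\ge cN_{h,H}$. More generally, if $b_r\ge1$ and $0\le b_r-b_{r-1}\le1/\ell$ with $\ell\ge8H$, then the scheme $\xi_t=b_t\Phi$ has*
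$$\Gamma\ge-\tfrac12b_t(b_t-b_{t'})+c\,b_tb_{t'}N_{h,H}-2H\tau/\ell^2 .$$

**Proof.** The normalizing factor lies between $8^{-1/2}$ and $1/2$, so $0\le\Phi\le1$. Write
$$D(s)=b_t\big(\Phi(s-1)-\Phi(s)\big)-(b_t-b_{t-1})\Phi(s-1).$$
Since $\sum_{s\ge0}(\Phi(s-1)-\Phi(s))\Phi(s)=-\frac12$, the first sum in (2) is within $2H\tau/\ell^2$ of $-\frac12b_t(b_t-b_{t'})$.

For $k\in\{2h,2H\}$ and $1\le s\le k$, we have $\nabla\phi_k(s-1)-\nabla\phi_k(s)\ge k^{-2}$ and $\nabla\phi_k(s-1)\le2/k$. Both expressions vanish for $s>k$. As $\ell\ge4k$, it follows that $\nabla D(s)\ge cb_tp_2(s)$ for $s\ge1$. Also $\nabla\Phi(s')\ge cp_1(s')$. So the second sum in (2) is at least $cb_tb_{t'}N_{h,H}$. For constant $b$, let $\ell\to\infty$. ∎

**Lemma 3.** *Let $\ell\in\{\lambda^{14},\lambda^{18}\}$, and let $\mathcal S$ be a nonempty set of powers of $2$ in $[2,\ell^2\lambda^{-21}]$. Suppose that $b_0=1$, $b_n\le J$, and*
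$$0\le F_r-F_{r-1}\le b_r-b_{r-1}\le1/\ell\qquad(1\le r\le n).$$
*Put $\Delta=|b_t-b_{t'}|$ and $\Delta_F=|F_t-F_{t'}|$. There is a scheme with $\xi_t(0)=b_t\xi_0(0)$ and $1\le\|\xi_0(0)\|^2\le2$ for which*
$$\Gamma\succeq\frac{c\,b_tb_{t'}}{|\mathcal S|}\sum_{k\in\mathcal S}N_k+\begin{cases}\frac14\min(\Delta,\Delta^2)-\Delta_F,&t\le t',\\[2pt] \Delta_F-6\Delta^2,&t\ge t'.\end{cases}$$

**Proof.** For each $k\in\mathcal S$ take the scheme $b_t\Phi$ of Lemma 2 with $(h,H)=(k/2,k)$, multiplied by $|\mathcal S|^{-1/2}$. The errors $2k\tau/\ell^2$ are negligible. To their orthogonal sum adjoin the scalar scheme
$$\xi_t(s)=b_t(1-s/L_t)_+,\qquad L_t=\sqrt\ell\,b_t^2e^{G_t},\qquad G_t=2\sum_{r=1}^t\frac{F_r-F_{r-1}}{b_r^2}\le2 .$$
We estimate its gain, regarding $\xi_t$ as a function of real $s\ge0$.

We have $L_t\le e^2J^2\sqrt\ell$ and $0\le\log(L_t/L_{t-1})\le4/\ell$, so $L_t\le L_{t-1}+1$. The slope $b_t/L_t$ is nonincreasing in $t$ and at most $\ell^{-1/2}$. Hence $D(s)$ is nonincreasing on $[1,L_t]$, and it is plainly so on $[L_t,\infty)$. The second sum in (2) is therefore nonnegative.

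The function $\xi_r-\xi_{r-1}$ is nonnegative. It is nondecreasing up to $L_{r-1}$, where its value is at most $4J/\ell$, and nonincreasing afterwards. Thus $f=\xi_t-\xi_{t'}$ has supremum norm and total variation at most $8J\tau/\ell$.

In the first sum of (2), replace $D(s)$ by $\xi_t(s-1)-\xi_t(s)$ for $s\ge1$. The error is at most $CL_tJ^2\tau/\ell^2$. Then replace the sum over $s\ge1$ by $(b_t/L_t)\int_0^{L_t}f$. The error is at most $CJ\tau\ell^{-3/2}$. Both errors are negligible, because $\ell^{3/2}\ge\lambda^{21}$. The term $s=0$ equals $-b_t(b_t-b_{t'})$.

Apart from the terms $N_k$ and negligible terms, the total gain is thus at least
$$\Lambda(t,t')=-\tfrac32b_t(b_t-b_{t'})+\frac{b_t}{L_t}\int_0^{L_t}(\xi_t-\xi_{t'})\,ds .$$
Let $t\le t'$, and write $b=b_t$, $b'=b_{t'}$, $\Delta_G=G_{t'}-G_t$. Integration gives
$$\Lambda(t,t')=\frac{b\Delta^2}{2b'}-Y,\qquad\Lambda(t,t')+\Lambda(t',t)=-\Delta^2,\qquad\text{where }Y=\frac{b^3}{2b'}\big(1-e^{-\Delta_G}\big).$$
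Since $2\Delta_F/b'^2\le\Delta_G\le2\Delta_F/b^2$ and $\Delta_F\le\Delta$,
$$\Delta_F\ge Y\ge(b/b')^3\Delta_F-\Delta_F^2\ge\Delta_F-4\Delta^2 .$$
Also $\frac14\min(\Delta,\Delta^2)\le b\Delta^2/(2b')\le\frac12\Delta^2$. Both cases follow. ∎

The next scheme marks each letter with its time of arrival. For $h\ge\lambda^{14}$ put
$$A=\phi_H-\phi_h\in\ell^2(\mathbb Z),\qquad a=\|A\|^2,\qquad\omega(\tau)=\tfrac12\|A-A(\cdot+\tau)\|^2 .$$
Then $0\le A\le1$, $A$ vanishes outside $(0,H)$, and $A\ge c$ on $[h/16,H/2]$. Hence $cH\le a\le H$ and $\omega\le a$, with $\omega(\tau)=a$ for $\tau\ge H$. Moreover
$$c\min(\tau^2/h,\tau,H)\le\omega(\tau)\le C\min(\tau^2/h,\tau,H).\tag{3}$$
The upper bound follows from $\|\nabla A\|^2\le C/h$ and $\sum|\nabla A|\le2$. For $\tau\ge h/8$, the lower bound follows from $2\omega(\tau)\ge\sum_{s\le\tau}A(s)^2$. For $\tau<h/8$, it holds because $A$ has slope at least $1/(2h)$ on $[0,h/4]$.

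Define unit vectors $\zeta_r=a^{-1/2}A(\cdot-r)\in\ell^2(\mathbb Z)$, and put
$$S_w=\sum_{s\ge0}e_{i_{t-s}}\otimes A(s)\zeta_{t-s}.$$

**Lemma 4.** *Suppose $0\le\alpha_r\le1$ and $|\alpha_r-\alpha_{r-1}|\le J/H$ for all $r$. Put $\gamma=\alpha_{t-1}-\alpha_t$. The scheme $X_w=\alpha_tS_w$ satisfies*
$$\Gamma\succeq\gamma\big[a\alpha_t-(a-\kappa\,\omega(\tau))\,\alpha_{t'}\big]-CN_{h,H}$$

(a) *with $\kappa=1$, if $|\gamma|\le1/H$ and either $\gamma\ge0$ or $H=2h$;*

(b) *with an absolute constant $\kappa\in(0,1]$, if $\gamma\ge0$ and $H=2h$.*

*The term $CN_{h,H}$ may be omitted if $\alpha_{t'}=0$ or $\alpha_{t-1}=\alpha_t=0$.*

**Proof.** (a) Here $D(s)=W(s)\zeta_{t-s}$, with $W(s)=\alpha_{t-1}\nabla A(s-1)+\gamma A(s)$. The first sum in (2) equals
$$\big(\gamma a-\tfrac12\alpha_{t-1}\|\nabla A\|^2\big)\big(\alpha_t-(1-\omega(\tau)/a)\alpha_{t'}\big).$$
The part containing $\|\nabla A\|^2$ is $O(J\tau/(hH))$, which is negligible.

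For the second sum, put $\dot\zeta_r=\zeta_r-\zeta_{r-1}$. For all $r,r'$,
$$|\langle\dot\zeta_r,\zeta_{r'}\rangle|\le\frac CH,\qquad|\langle\dot\zeta_r,\dot\zeta_{r'}\rangle|\le\frac C{hH},\qquad\langle\dot\zeta_r,\dot\zeta_{r'}\rangle\ge-\frac C{H^2}.\tag{4}$$
The first two bounds follow from the estimates of $\nabla A$ above. For the third, note that $\nabla A$ is the difference of two nonnegative sequences, the first bounded by $2/H$ and the second of sum $1$.

For $s\ge1$ we have
$$|W|+|\nabla A|\le Cp_1,\qquad|\nabla W|\le Cp_2,\qquad A\le Hp_1,\qquad p_1\le Hp_2 .$$
Now expand the inner product of
$$\nabla D(s)=W(s)\dot\zeta_{t-s}+\nabla W(s)\zeta_{t-s-1}$$
with
$$\nabla\xi_{t'}(s')=\alpha_{t'}\big[A(s')\dot\zeta_{t'-s'}+\nabla A(s')\zeta_{t'-s'-1}\big].$$
The three terms containing at most one $\dot\zeta$ have modulus at most $Cp_2(s)p_1(s')$. So does the fourth if $s\le h$ or $H=2h$, since then $p_1(s)\le2hp_2(s)$. In the remaining case $s>h$ and $\gamma\ge0$, so $W(s)\ge0$. The last inequality of (4) then bounds the fourth term below by $-Cp_2(s)p_1(s')$.

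The second sum in (2) is therefore at least $-CN_{h,H}$. It vanishes in the two cases named at the end of the lemma.

(b) Write $X_{w^-}-X_w=\alpha_{t-1}(S_{w^-}-S_w)+\gamma S_w$. By Lemma 1 and the estimates just made, with the term $\gamma A$ omitted from $W$, the first part contributes $\succeq-CN_{h,H}$. The second contributes
$$\gamma\big[a\alpha_t-(a-\tfrac12\|S_w-S_{w'}\|^2)\alpha_{t'}\big].$$
It remains to show that $\|S_w-S_{w'}\|^2\ge c\,\omega(\tau)$ for $\tau\ge1$.

Adding the coefficients of all the $e_i$ in $S_w$ gives $Z_t=\sum_sA(s)\zeta_{t-s}$. At most $2H$ letters occur in $S_w-S_{w'}$, so $\|Z_t-Z_{t'}\|^2\le2H\|S_w-S_{w'}\|^2$.

The $Z_r$, $r\in\mathbb Z$, are translates of one sequence. Its support lies in an interval of $2H$ integers, and its sum is $(\sum A)^2/\sqrt a\ge cH^{3/2}$. Hence $\|Z_0\|\ge cH$. With $q=\lceil2H/\tau\rceil$, the vectors $Z_0$ and $Z_{q\tau}$ are orthogonal, so $q\|Z_t-Z_{t'}\|\ge cH$. Therefore
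$$\|S_w-S_{w'}\|^2\ge c\min(H,\tau^2/H)\ge c\,\omega(\tau).\qquad∎$$

**Lemma 5.** *Let $(\ell,T)$ be $(\lambda^{14},\lambda^{18}/4)$ or $(\lambda^{18},\lambda^{20}/4)$. Put $M=\lambda\ell$ and $\mathcal D_\ell=\{2\ell,4\ell,\dots,M\}$, a set of $J$ elements. Let $\mathcal S$ be as in Lemma 3. There is a nondecreasing sequence $b_t$, with $b_0=b_1=1$ and $b_t\ge cJ$ for $t\ge n-\ell$, and there is a scheme with $\xi_t(0)=b_t\xi_0(0)$ and $1\le\|\xi_0(0)\|^2\le2$, such that*
$$\Gamma\succeq(b_t-b_{t'})_+^2+\frac{c\,b_tb_{t'}}{|\mathcal S|}\sum_{k\in\mathcal S}N_k-CN_{\ell,M}-C\,1_{\min(t,t')>n-2T}\sum_{k\in\mathcal D_\ell}N_k .$$

**Proof.** Let $\varepsilon\le\frac12$ be a small positive absolute constant, to be fixed below. Until then, $c$ and $C$ do not depend on it. Let $\chi_t$ be $0$ for $t\le n-2T$, be $1$ for $t\ge n-T$, and be linear in between. For $k\in\mathcal D_\ell$ put
$$u_t=n-t+\ell,\qquad g_t^k=\frac\varepsilon k\log_+\frac k{u_t},\qquad\beta_t^k=1-\sum_{r=1}^tg_r^k .$$
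Then $g_t^k$ is nondecreasing in $t$, is at most $J/k$, and vanishes for $t\le n-M$. Also $\frac12\le\beta_t^k\le1$ and $T\ge2M$.

For each $k\in\mathcal D_\ell$ take the scheme of Lemma 4 with $(h,H)=(k/2,k)$ and $\alpha_t=\chi_t\beta_t^k$. Denote its $a,\omega$ by $a_k,\omega_k$. Take one more such scheme, with $(h,H)=(\ell,M)$ and $\alpha_t=1-\chi_t/2$, and multiply it by $\sqrt{C_0}$. Denote its $\omega$ by $\omega_*$. By (3),
$$\sum_k\omega_k(\tau)\le C\sum_k\min(\tau^2/k,k)\le C\min(\tau^2/\ell,\tau,M)\le\tfrac14C_0\,\omega_*(\tau)\tag{5}$$
for a suitable absolute $C_0$. We claim that the orthogonal sum of these $J+1$ schemes has
$$\Gamma\succeq\sum_kg_t^k\big[a_k(\beta_t^k-\beta_{t'}^k)+c\,\omega_k(\tau)\big]-CN_{\ell,M}-C\,1_{\min(t,t')>n-2T}\sum_kN_k .\tag{6}$$

Suppose first that $n-2T<t\le n-T$, so that every $g_t^k$ is zero. Apply Lemma 4(a) to all the schemes, writing its main term as
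$$\gamma\alpha_t\omega(\tau)+\gamma(a-\omega(\tau))(\alpha_t-\alpha_{t'}).$$
The second part vanishes for $\tau\ge M$. For $\tau<M$ we have $t'\le n-M$, and its modulus is at most $M\tau/T^2=16\lambda^{-21}\tau$. The first parts total at least $T^{-1}\big(\frac14C_0\omega_*-\sum_k\omega_k\big)$, which is nonnegative by (5).

For all other $t$, the last scheme has $\gamma=0$ and contributes $\succeq-CN_{\ell,M}$. If $t\le n-2T$, the other schemes have gain zero. If $t>n-T$, apply Lemma 4(b) to them with $\gamma=g_t^k$, and replace $\alpha_{t'}$ by its upper bound $\beta_{t'}^k$. This proves (6).

Now define
$$v_t=\log_+\frac M{u_t},\qquad b_t=1+\varepsilon^{3/4}\int_0^{v_t}\min(1,y)^{1/2}\,dy,\qquad F_t=\sum_{r=1}^t\sum_ka_k(g_r^k)^2 .$$
Given $0\le t_1\le t_2\le n$, put $\theta=v_{t_2}-v_{t_1}$ and $\mu=\min(1,v_{t_2})$. Let $\Delta,\Delta_F$ be the increments of $b,F$ from $t_1$ to $t_2$. The integrand defining $b$ is concave and nondecreasing, so
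$$\tfrac12\varepsilon^{3/4}\sqrt\mu\,\theta\le\Delta\le\varepsilon^{3/4}\sqrt\mu\,\theta .\tag{7}$$

Summation over the dyadic values of $k$ gives
$$\sum_kg_r^k\le\frac{C\varepsilon\min(1,v_r)}{u_r},\qquad\sum_ka_k(g_r^k)^2\le\frac{C\varepsilon^2\min(1,v_r)}{u_r}.$$
If $v_r>0$, then $1/u_r\le2(v_r-v_{r-1})$. Furthermore $g_{t_2}^k-g_{t_1}^k\le\varepsilon\theta/k$. Therefore
$$\Delta_F\le C\varepsilon^2\mu\theta,\qquad\mathcal E:=\sum_ka_k(g_{t_2}^k-g_{t_1}^k)\sum_{t_1<r\le t_2}g_r^k\le C\varepsilon^2\mu\theta^2 .\tag{8}$$
Since $g^k$ is monotone,
$$\Big|\sum_ka_kg_t^k(\beta_{t_1}^k-\beta_{t_2}^k)-\Delta_F\Big|\le\mathcal E\qquad\text{for }t\in\{t_1,t_2\}.\tag{9}$$

With $u=u_{t_2}$ and $\tau=t_2-t_1$, we also have
$$\sum_kg_{t_2}^k\omega_k(\tau)\ge c\varepsilon\sum_k\log_+(k/u)\min(1,\tau^2/k^2)\ge c\varepsilon\mu\theta^2 .\tag{10}$$
To verify the last step, assume $\theta>0$. Then $ue^\theta\le M$ and $\tau\ge u(e^\theta-1)$.

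- If $\theta\le2$, use the least $k\in\mathcal D_\ell$ with $k\ge2u$, or $k=M$ if there is none. It satisfies $\log(k/u)\ge\mu\log2$ and $\tau/k\ge\theta/4$.
- If $\theta>2$, at least $\theta/4$ elements of $\mathcal D_\ell$ lie in $[ue^{\theta/2},ue^\theta]$. Each satisfies $\log(k/u)\ge\theta/2$ and $\tau\ge k/2$.

By (7), (8) and (10), we can fix $\varepsilon$ so small that, for all $t_1\le t_2$,
$$\Delta_F\le\tfrac14\Delta,\qquad\mathcal E\le\tfrac14\Delta^2,\qquad c\sum_kg_{t_2}^k\omega_k(\tau)\ge8\Delta^2,$$
where $c$ is the constant in (6). In particular, $b$ and $F$ satisfy the hypotheses of Lemma 3. Adjoin the scheme of that lemma, and consider the terms of the total gain that do not involve $N$.

If $t\le t'$, then by (6) and (9) these terms total at least
$$\max(0,\Delta_F-\mathcal E)+\tfrac14\min(\Delta,\Delta^2)-\Delta_F\ge0 .$$
If $t>t'$, they total at least
$$8\Delta^2-(\Delta_F+\mathcal E)+(\Delta_F-6\Delta^2)\ge\Delta^2 .$$

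The schemes from Lemma 4 vanish at age $0$, so $\xi_t(0)$ is as stated. Finally $v_0=v_1=0$, and $v_t\ge(J-1)\log2$ for $t\ge n-\ell$. ∎

**Theorem 4.** *There is an absolute $c>0$ with the following property. For every sufficiently large $n$ there are $(n+1)^2$ polytopes in a finite dimensional Euclidean space, a point $z$ common to all of them, and a starting point $x_0\ne z$, such that under uniform independent sampling*
$$\rho_n\ge c\log n\,\big(\|x_0-z\|/\sqrt n+\sigma(x_0)\big).$$

**Proof.** We construct $n^2$ polytopes and bound $\rho_{n-1}$, which is equivalent. Form the orthogonal sum of the following.

1. The scheme of Lemma 5 with $\ell=\lambda^{14}$ and $\mathcal S=\{2\}$. Call its sequence $b_t$.
2. The scheme of Lemma 5 with $\ell=\lambda^{18}$ and $\mathcal S=\mathcal D_{\lambda^{14}}$, multiplied by $\sqrt{C_1/J}$. Call its sequence $\tilde b_t$.
3. The constant schemes of Lemma 2 for $(h,H)=(\lambda^{14},\lambda^{15})$ and $(\lambda^{18},\lambda^{19})$, multiplied by $\sqrt{C_2}$, and those for $(k/2,k)$, $k\in\mathcal D_{\lambda^{18}}$, multiplied by $\sqrt{C_2/J}$.
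4. The scalar scheme $\xi_t(s)=(1-\frac s{2n})1_{0\le s<t}$.
5. One further coordinate $-t\,e_*/\sqrt{8n}$, where $e_*$ is a new unit vector.

The first summand loses $C\sum_{k\in\mathcal D_{\lambda^{14}}}N_k$ only when $t,t'>n-\lambda^{18}/2$. At those times $\tilde b_t\tilde b_{t'}\ge cJ^2$, so the second summand supplies at least $cC_1$ times the same sum. Fix $C_1$ large enough to cover the loss. Then fix $C_2$ so that the third summand covers all remaining negative terms involving $N$. Both constants are absolute.

In the fourth summand, $D(s)=\frac1{2n}1_{s<t}$ for $s\ge1$. By (2), its gain is at least $(t-t')_+/(4n)$. The fifth has gain $(t'-t)/(8n)$. Together they give at least $\tau/(8n)$, which absorbs all negligible terms when $n$ is large. Denoting the whole sum by $X_w$, we obtain
$$\langle X_{w^-}-X_w,X_w-X_{w'}\rangle\ge(b_t-b_{t'})_+^2+\frac{C_1}J(\tilde b_t-\tilde b_{t'})_+^2\ge0\tag{11}$$
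for all words $w,w'$ with the same last letter.

Put $x_0=X_\emptyset$. At times $0$ and $1$ we have $b=\tilde b=1$, and the schemes with amplitude $\chi_t\beta_t^k$ vanish. Every other constituent has a first step of bounded norm, and the squares of their multipliers have bounded sum. Hence $\|x_0-X_{(i)}\|\le C$ for every letter $i$.

Next we find a common point. Let $\xi_t$ now refer to the sum of the first four summands. Write $X_{(i)}=z_0+e_i\otimes\xi_1(0)$, where $z_0$ does not depend on $i$. Then $\|x_0-z_0\|\le C$. If $w$ ends in $i$, then (11) with $w'=(i)$ gives
$$\langle X_{w^-}-X_w,X_w-z_0\rangle\ge(b_t-1)^2+\frac{C_1}J(\tilde b_t-1)^2-\langle\xi_t(0),\xi_1(0)\rangle .$$
Here $\langle\xi_t(0),\xi_1(0)\rangle\le2b_t+2C_1\tilde b_t/J+C$, so the right side is at least $-C_3$ for an absolute $C_3>0$. Since $\langle X_{w^-}-X_w,e_*\rangle=1/\sqrt{8n}$, the point $z=z_0-C_3\sqrt{8n}\,e_*$ satisfies
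$$\langle X_{w^-}-X_w,X_w-z\rangle\ge0\quad\text{for all nonempty }w,\qquad0<\|x_0-z\|\le C\sqrt n .\tag{12}$$

Let $K^{(i)}$ be the convex hull of $z$ and all $X_w$ with $w$ ending in $i$. These polytopes, together with $x_0$, lie in a finite dimensional space. By (1), (11) and (12), the proximity map of $K^{(i)}$ sends $X_{w^-}$ to $X_w$ whenever $w$ ends in $i$. In particular, $\sigma(x_0)\le C$.

With probability at least $\frac12$, the first $n$ indices drawn are distinct. They then form a word $w$, and
$$\|x_n-x_{n-1}\|=\|X_w-X_{w^-}\|\ge\|\xi_n(0)\|\ge b_n\ge cJ .$$
Thus $\rho_{n-1}\ge c\log n$, while $\|x_0-z\|/\sqrt n+\sigma(x_0)\le C$. ∎

Comparing with Theorem 2, first at the common point and then at $z=x_0$, we see that the logarithm is needed in both of its terms. Taking $f=\frac12d(\cdot,K)^2$ shows that the first bound of the Corollary is sharp for $\eta=1$. It also shows that $\mathbb E\bar f(x_n)$ admits no general $O(1/n)$ bound at that step size. For this function value, one logarithm remains between our upper and lower bounds.

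**Linear inequalities.** Consider a finite system $\langle A^i,x\rangle\le b_i$, consistent or not, whose matrix $A$ has nonzero rows $A^i$. At each step choose a row with probability proportional to $\|A^i\|^2$, and project onto its halfspace. Then $\sigma(x)=\|(Ax-b)_+\|/\|A\|_F$, where $\|A\|_F$ is the Frobenius norm. Theorem 2 gives, for every $z$,
$$\big(\mathbb E\|(Ax_n-b)_+\|^2\big)^{1/2}\le(2+\log_2n)\Big(\frac{\|A\|_F\,\|x_0-z\|}{\sqrt n}+2\|(Az-b)_+\|\Big).$$
Unlike the geometric rates of [14], [15], this estimate involves no condition number. For a system of equations with a solution $z$, Theorem 3 gives $\mathbb E\|Ax_n-b\|^2\le C\|A\|_F^2\|x_0-z\|^2/n$. When each step projects onto a block of inequalities, Theorem 4 shows that the logarithm is unavoidable. We do not know whether it is needed for single halfspaces, or for a fixed number of convex sets.
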